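# Only Context-free Recursion Guarantees the Consistency of Estimated Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic context-free grammar estimated by maximum likelihood is always consistent: it loses no probability to infinite derivations. We prove a converse. We study recursive history-based models, whose decisions share finitely many distributions and are sequenced by a mechanism with unrestricted memory. Under a regularity condition, a model that can be inconsistent at all always has consistent estimates if and only if the decisions that control its recursion form a context-free grammar. For strongly connected models with a finite description, this property can be tested in polynomial time. We also treat arbitrary families of rule distributions, including neural ones. Such a family yields consistent estimates in all recursive contexts of a simple form if and only if it is closed under renormalization.

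## 1 Introduction

A generative model with recursion may run forever with positive probability. If it does not, the model is called consistent, or tight. One would like this property to follow from training, since every training example is finite.

For probabilistic context-free grammars (PCFGs) it does. This was conjectured in (Wetherell, 1980), and proved for tree banks in (Chaudhuri et al., 1983). Expectation maximization was treated for restricted grammars in (Sánchez and Benedí, 1997) and (Chi and Geman, 1998), and for all grammars in (Nederhof and Satta, 2006a). The last of these proofs rests on one observation. An inconsistent PCFG can be renormalized into another PCFG that gives more probability to every finite derivation, so it cannot maximize the likelihood. Nederhof and Satta note that the argument carries over to formalisms whose derivations are context-free.

Many models are not of this kind. In history-based parsers (Black et al., 1993), probabilistic LR parsers (Briscoe and Carroll, 1993) and grammars with tied parameters, one distribution serves decisions that have different consequences. Later work shows that estimated PCFGs are noncritical (Etessami et al., 2013), and that recurrent networks can be inconsistent (Chen et al., 2018). Consistency of a given language model is characterized in (Du et al., 2023), where it is also shown for estimated $n$-gram models. To our knowledge, no necessary and sufficient condition was known for a class of models to have consistent estimates. In particular, it was not known whether anything other than a context-free grammar can provide this guarantee for a recursive model.

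In this paper we answer that question. Theorem 1 concerns a single, fixed recursive history-based model, subject to a regularity condition. Unless all its parameter values are consistent, three properties are equivalent: its estimates are always consistent, it is closed under renormalization, and some of its decisions form a context-free grammar. That grammar then determines the recursive calls. It is not assumed to exist, and is constructed from the statistical property. Theorem 2 shows that renormalization is also necessary for arbitrary families of rule distributions, with no assumption of smoothness or identifiability.

The main proof has three steps. At the threshold of consistency, the guarantee forces a linear identity on the decision counts of all derivations. Since the threshold has codimension one, some set of decision types must satisfy as many identities as it has members. Such a set can be renormalized, and the lowest-order terms of its partition functions give the rules of a grammar.

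Section 2 defines the models and Section 3 their estimation. Section 4 derives grammars from renormalization, and Section 5 proves the main result. Section 6 treats arbitrary families, and Section 7 concludes.

## 2 Preliminaries

Let $N$ be a finite set of decision **types**. Each type $A$ has a finite nonempty set $R_A$ of **outcomes**, and these sets are disjoint. For $C \subseteq N$ we let $R_C = \bigcup_{A\in C} R_A$, and we write $R$ for $R_N$.

A **process** $\mathcal P$ is a prefix-closed set of strings over $R$, called **histories**. Each history $v$ either has no extension, or has a type $A$, in which case its one-symbol extensions are exactly the strings $vr$ with $r \in R_A$. Histories without extensions are **derivations**, and $D(\mathcal P)$ is the set of them. We assume that every history is a prefix of a derivation and that every type occurs. The map from histories to types is otherwise arbitrary, and need not be computable. Finite processes are known in statistics as staged trees (Görgen et al., 2022).

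We write $f(r,v)$ for the number of occurrences of $r$ in $v$, and $f(v)$ for the vector of these numbers. We let $f(A,v) = \sum_{r \in R_A} f(r,v)$. For positive weights $x = (x_r)_{r\in R}$ we define

$$p_x(v) = \prod_{r\in R} x_r^{f(r,v)}. \tag{1}$$

Let $\Theta$ be the set of positive vectors $\theta$ with $\sum_{r\in R_A}\theta_r = 1$ for each $A$. It is an open convex subset of an affine space of dimension $|R|-|N|$. Each $\theta\in\Theta$ defines a random run of the process, and $\theta$ is **consistent** if

$$\sum_{d \in D(\mathcal P)} p_\theta(d) = 1. \tag{2}$$

In that case the derivations with prefix $v$ have total probability $p_\theta(v)$.

We call $\theta$ **tame** if the probability that a run makes more than $n$ decisions decays exponentially in $n$. Replacing $\theta$ by $\theta'$ multiplies this probability by at most $(\max_r \theta'_r/\theta_r)^n$. Hence the tame vectors form an open set.

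For $\delta \in \mathbb R^R$, let $\ell^\theta_A(\delta) = \sum_{r\in R_A}\theta_r\delta_r$. We call $\delta$ **centered** at $\theta$ if $\ell^\theta_A(\delta)=0$ for all $A$. Then $\delta\cdot f(v)$ is a martingale along the run. For tame $\theta$, $r\in R_A$ and centered $\delta$, Wald's identities give

$$E_\theta\, f(r,d) = \theta_r\, E_\theta\, f(A,d), \tag{3}$$

$$E_\theta\, \delta\cdot f(d) = 0, \qquad E_\theta\,(\delta\cdot f(d))^2 = \sum_{r} \delta_r^2\, E_\theta\, f(r,d). \tag{4}$$

Thus $\delta\cdot f(d)$ is not constant if $\delta$ is centered and nonzero.

A **recursive model** is a pair $(\mathcal P,k)$. The derivations of $\mathcal P$ are called **bodies**, and $k(d)\in\mathbb N$ is the number of recursive calls made by body $d$. We assume that $k(d) = O(|d|)$ and that $k(d)=0$ for some $d$. One may think of a body as a sentence whose embedded sentences are left unexpanded.

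The model generates derivations by the following process $\mathcal P^*$. A counter starts at 1. While it is positive, $\mathcal P$ is run afresh, and its result $d$ adds $k(d)-1$ to the counter. Consistency of a recursive model always refers to $\mathcal P^*$, whose derivations we denote by $t$.

On the vectors that are tame for $\mathcal P$, the mean $m(\theta) = E_\theta\, k(d)$ is an analytic function. Such a vector is consistent if and only if $m(\theta)\le 1$, by the extinction theorem for branching processes (Athreya and Ney, 1972). We define the open set

$$\Theta_0 = \{\theta\in\Theta \mid \theta \text{ is tame for } \mathcal P,\ m(\theta)<1\}. \tag{5}$$

Its members are also tame for $\mathcal P^*$, by Chernoff bounds for the counter and for the lengths of the bodies.

The model is **regular** if $\Theta_0$ is nonempty and every point of its closure in $\Theta$ is tame for $\mathcal P$. Informally, the bodies do not diverge before the recursion does. The second condition is automatic if there are finitely many bodies. Appendix A shows that it is also automatic for strongly connected models, which may have further recursion, or a stack, inside a body.

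Our last definition is the central one. Let $e_A$ denote a unit vector. A set $C\subseteq N$ is **context-free** in a process if there are vectors $b\in\mathbb N^C$ and $n_r\in\mathbb N^C$, for $r\in R_C$, such that the **agenda**

$$a(v) = b + \sum_{A\in C}\sum_{r\in R_A} f(r,v)\,(n_r - e_A) \tag{6}$$

satisfies $a_A(v)\ge 1$ whenever $v$ has type $A\in C$, and $a(v)=0$ whenever $v$ is a derivation.

These data describe a grammar $G_C$ with nonterminals $C$. Its start string is the multiset $b$, and each $r\in R_A$ is a rule that rewrites $A$ into the multiset $n_r$. The process rewrites only pending nonterminals and never stops while one is pending. Its memory can affect the order of these steps, but not their effect. Every nonterminal of $G_C$ is reachable and productive, since every type occurs in some derivation.

## 3 Estimation of history-based models

Let $q$ be a distribution over the derivations of a process. We call $q$ **admissible** if $E_q\, f(r,t)$ is finite and positive for each $r$. The cross-entropy $-E_q \log p_\theta(t)$ is then minimized over $\Theta$ by the **estimate**

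$$\theta_r = \frac{E_q\, f(r,t)}{E_q\, f(A,t)}, \qquad r\in R_A. \tag{7}$$

A **tree bank** is a finite multiset of derivations in which every outcome occurs. For its empirical distribution, (7) is the maximum likelihood estimate. An iteration of expectation maximization also has the form (7), with $q$ the posterior over the derivations of the observed sentences. So (7) covers the three methods studied in (Nederhof and Satta, 2006a).

The estimate can be inconsistent even for a parser built from a context-free grammar. Consider the rules

$$S \to \mathtt{oa}X \mid \mathtt{oa}YSSS \mid \mathtt{ob}XSSS \mid \mathtt{ob}Y, \qquad X\to\mathtt{cx}, \qquad Y\to\mathtt{cy}.$$

Use the LR(0) automaton as a generator, with one distribution over actions for each state. Only two states offer a choice. One chooses between $\mathtt a$ and $\mathtt b$, and the other between $\mathtt x$ and $\mathtt y$. The bodies $\mathtt{ax}$ and $\mathtt{by}$ make no calls, while $\mathtt{ay}$ and $\mathtt{bx}$ make three.

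Take a tree bank of two sentences: $\mathtt{ay}$ with three embedded copies of $\mathtt{ax}$, and $\mathtt{bx}$ with three embedded copies of $\mathtt{by}$. All four outcomes receive probability $1/2$. The finite sentences then have total probability $(\sqrt5-1)/2$, the least nonnegative solution of $z=(1+z^3)/2$. A related limitation of LR parsers, that they cannot represent all PCFG distributions, is shown in (Nederhof and Satta, 2006b).

We will need a form of the known positive result. For a context-free set $C$, let $M(\theta)$ be the $C\times C$ matrix whose row $A$ is $\sum_{r\in R_A}\theta_r n_r$. Let $\Theta_C$ be the set of $\theta\in\Theta$ for which $M(\theta)$ has spectral radius below one. The proof below is the usual counting argument; compare (Chi and Geman, 1998) and (Etessami et al., 2013).

**Lemma 1** *Let $C$ be a nonempty context-free set. Then $\Theta_C$ is connected. It contains the estimate of every admissible distribution, and in particular every tame vector.*

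*Proof.* Consider the positive vectors $\varphi\in\mathbb R^{R_C}$ that satisfy

$$c = b + \sum_{r\in R_C}\varphi_r n_r, \qquad\text{where } c_A = \sum_{r\in R_A}\varphi_r. \tag{8}$$

With $\theta_r=\varphi_r/c_A$ and $M=M(\theta)$, this reads $c=b+cM$. Hence $\sum_j bM^j\le c$. Every nonterminal is reachable from $b$, so $\sum_j M^j$ is finite and the spectral radius is below one. Conversely, if $\theta\in\Theta_C$, then $c=b(I-M)^{-1}$ and $\varphi_r=c_A\theta_r$ give a positive solution of (8).

The positive solutions form a convex set, and the coordinates of $\theta$ outside $R_C$ are unrestricted. Thus $\Theta_C$ is connected.

Since $a(t)=0$ for every derivation, the expected counts of an admissible distribution solve (8). By (3), a tame $\theta$ is the estimate of $p_\theta$. ■

## 4 Renormalization

It is shown in (Abney et al., 1999) and (Chi, 1999) that a weighted context-free grammar can be renormalized into a PCFG. In this section we prove that the possibility of renormalization implies the presence of a grammar. We fix a process, a set $C\subseteq N$ and a vector $\theta\in\Theta$. Weights $x$ on $R_C$ are extended by $x_r=\theta_r$ outside $R_C$.

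**Lemma 2** *Suppose that for each $x$ in a nonempty open set of positive weights on $R_C$ there is a consistent $\theta'\in\Theta$, equal to $\theta$ outside $R_C$, such that $p_{\theta'}$ is proportional to $p_x$ on derivations. Then $C$ is context-free.*

*Proof.* For a history $v$, let $Z_v(x)$ be the sum of $p_x(u)$ over all $u$ such that $vu$ is a derivation. By hypothesis, $p_x(t)=Z_\varepsilon(x)\,p_{\theta'}(t)$ for every derivation $t$, and $Z_\varepsilon(x)$ is finite. Summing over the derivations with prefix $v$ gives

$$p_x(v)\,Z_v(x) = Z_\varepsilon(x)\,p_{\theta'}(v).$$

Hence $Z_{vr}(x)/Z_v(x)=\theta'_r/x_r$, which does not depend on $v$. For histories $v,v'$ of type $A$ and $r\in R_A$, we obtain

$$Z_{vr}\,Z_{v'} = Z_{v'r}\,Z_v \ \text{ if } A\in C, \qquad Z_{vr}=Z_v \ \text{ if } A\notin C. \tag{9}$$

Each $Z_v$ is a nonzero power series in $(x_r)_{r\in R_C}$ with nonnegative coefficients, and it converges on the given open set. Therefore (9) holds as an identity of power series.

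For $B\in C$, let $a_B(v)$ be the least total degree in the variables of $R_B$ of a monomial of $Z_v$. This is the least number of decisions of type $B$ in a completion of $v$. Least degrees add when series are multiplied. So by (9), the vector $a(vr)-a(v)$ depends only on $r$, and is zero for $r\notin R_C$.

For $A\in C$ and $r\in R_A$, define $n_r=a(vr)-a(v)+e_A$, and let $b=a(\varepsilon)$. Then (6) holds. Prefixing $r$ to a completion of $vr$ gives a completion of $v$, so $a(v)\le a(vr)+e_A$. Thus $n_r\ge0$. Finally, $a_A(v)\ge1$ if $v$ has type $A$, and $a(v)=0$ if $v$ is a derivation. ■

For finite processes and $C=N$, identity (9) is the balance condition that Duarte and Görgen (2020) use to characterize toric staged trees. The passage to least degrees is what turns it into a grammar.

As a first consequence, the equivalence of weighted and probabilistic grammars (see also Smith and Johnson, 2007) extends to no other process.

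**Corollary 1** *Consider a process that has a tame vector. Then $N$ is context-free if and only if, for every positive $x$ of finite total weight $Z$, there is $\theta'\in\Theta$ with $p_{\theta'}=p_x/Z$ on derivations.*

*Proof.* All weights near a tame vector have finite total weight, so the second property implies the first by Lemma 2.

If $N$ is context-free, the process stops exactly when its agenda is empty. Let each decision of type $A$ rewrite the leftmost pending $A$. This gives a bijection between the derivations of the process and the parse forests of $G_N$. Let $z_A$ be the total weight of the parse trees with root $A$, and write $z^{n}$ for $\prod_B z_B^{n(B)}$. Then $Z=z^b$, and by (6) the vector $\theta'_r=x_r z^{n_r}/z_A$ is as required. ■

We now reduce context-freeness to linear algebra. A **conservation law** is a vector $\delta\in\mathbb R^R$ such that $\delta\cdot f(t)$ has the same value for all derivations $t$. Let $L$ be the space of conservation laws, and $L_C$ the subspace of those that vanish outside $R_C$. For a single binary type, stopping rules with such a law appear in the study of efficient sampling plans (DeGroot, 1959).

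**Lemma 3** *If the process has a tame vector, then $\dim L_C\le|C|$, with equality if and only if $C$ is context-free.*

*Proof.* We may assume $C\neq\emptyset$. Let $\theta$ be tame, and consider the linear map

$$L_C\to\mathbb R^C, \qquad \delta\mapsto(\ell^\theta_A(\delta))_{A\in C}. \tag{10}$$

A vector in its kernel is a centered conservation law, and is zero by (4). This proves the inequality.

Suppose that $C$ is context-free. Each coordinate of the equation $a(t)=0$ gives an element of $L_C$. The images of these elements under (10) are the columns of $M(\theta)-I$, which is invertible by Lemma 1. So equality holds.

Conversely, suppose that equality holds, so that (10) is bijective. It is the derivative in $\delta$, at $x=\theta$ and $\delta=0$, of the system

$$\sum_{r\in R_A} x_r e^{\delta_r}=1 \qquad (A\in C).$$

By the implicit function theorem, the system has a small solution $\delta\in L_C$ for every $x$ near $\theta$. The vector $\theta'_r=x_re^{\delta_r}$ lies in $\Theta$ and is close to $\theta$, so it is tame and hence consistent. We have $p_{\theta'}(t)=p_x(t)\,e^{\delta\cdot f(t)}$, and the last factor is constant on derivations. Lemma 2 now applies. ■

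## 5 Consistency

In this section we prove the main result. The first lemma shows that the guarantee of consistency imposes an exact identity at the threshold.

**Lemma 4** *Let $(\mathcal P,k)$ be a recursive model in which the estimate of every tree bank is consistent. Let $\theta$ be tame for $\mathcal P$, with $m(\theta)=1$, and suppose that $m>1$ at points arbitrarily close to $\theta$. Then there is a vector $\delta$, centered at $\theta$, such that*

$$\delta\cdot f(d)=k(d)-1 \quad\text{for every body } d. \tag{11}$$

*Proof.* Omit one outcome of each type, leaving $n=|R|-|N|$ outcomes. Let $s_\theta(d)\in\mathbb R^n$ have the coordinate $f(r,d)-\theta_r f(A,d)$ for each remaining $r\in R_A$. The nontrivial linear combinations of these coordinates are exactly the functions $\delta\cdot f(d)$ with $\delta$ centered and nonzero. By (4), the coordinates are linearly independent functions of $d$.

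Suppose that no centered $\delta$ satisfies (11). Then the vectors

$$\psi_\theta(d)=(s_\theta(d),\,k(d)-1)$$

span $\mathbb R^{n+1}$. Their mean under $p_\theta$ is zero, and every body has positive probability. Hence no closed half-space bounded by a hyperplane through the origin contains them all. It follows that the origin is interior to the convex hull of $\psi_\theta(F)$ for some finite set $F$ of bodies. We enlarge $F$ so that every outcome occurs in it.

Choose a rational $\theta'$ close to $\theta$, tame for $\mathcal P$, with $m(\theta')>1$. For small rational $\eta>0$, the point $(0,-\eta)$ is interior to the convex hull of $\psi_{\theta'}(F)$. It is therefore a combination of all these vectors with positive rational coefficients. Clearing denominators, we obtain a finite multiset of bodies, containing every outcome, with

$$\sum_d s_{\theta'}(d)=0, \qquad \sum_d (k(d)-1)=-j<0. \tag{12}$$

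List these bodies in order of nonincreasing $k$. The partial sums of $k-1$ are at first nondecreasing, and then fall in unit steps to $-j$. Cut the list where they first reach $-1,-2,\dots,-j$. The pieces are $j$ derivations of $\mathcal P^*$, and they form a tree bank. By the first equation in (12), its estimate is $\theta'$. This vector is inconsistent, a contradiction. ■

Summing (11) over the bodies of a derivation of $\mathcal P^*$ gives $\delta\cdot f(t)=-1$. So $\delta$ is a nonzero conservation law that is centered at $\theta$. The next lemma shows that, outside a small set of parameter values, such laws can only come from a grammar. Its proof uses the kind of generic rank argument that underlies the transversal theorem of (Rado, 1942).

**Lemma 5** *Consider a process that has a tame vector. There are a context-free set $C$, possibly empty, and an algebraic set $Y$ of codimension at least two, with the following property. For $\theta\in\Theta\setminus Y$, every conservation law centered at $\theta$ belongs to $L_C$.*

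*Proof.* Regard the functionals $\ell^\theta_A$ as elements of the dual space of $L$, and call them rows. Row $A$ depends only on $\theta_A=(\theta_r)_{r\in R_A}$. Call $\theta$ generic if every subset of the rows has its largest possible rank. The generic vectors form a dense open set. The rows span the dual of $L$ at a tame vector, by (4), and therefore at every generic vector.

Let $C$ consist of the types whose deletion lowers the generic rank, and let $U=N\setminus C$. Let $V$ be the span of the coordinate functionals $\delta\mapsto\delta_r$ on $L$, for $r\in R_U$. The annihilator of $V$ in $L$ is $L_C$.

Fix a generic $\theta$ and a type $A\in U$. No linear dependence among the rows involves a row of $C$. So row $A$ lies in the span of the rows of $U\setminus\{A\}$. This stays true when $\theta_A$ varies in a small open set, and the other rows do not change. The resulting values of row $A$ span all coordinate functionals of $R_A$.

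Since this holds for each $A\in U$, the rows of $U$ span $V$ at generic vectors, and they still do so after any one of them is deleted. In particular $\dim L=\dim V+|C|$, so $\dim L_C=|C|$. By Lemma 3, $C$ is context-free.

If $V=0$, take $Y$ empty. Otherwise, express the rows of $U$ in a basis of $V$. For each $A\in U$, choose a minor $g_A$ of order $\dim V$, not identically zero, from the rows of $U\setminus\{A\}$. It is a polynomial in the affine coordinates of $\Theta$, and it involves neither $\theta_A$ nor the parameters of $C$. A common factor of all the $g_A$ therefore involves no variable. Hence their common zero set $Y$ has codimension at least two.

Outside $Y$, the rows of $U$ span $V$. A centered conservation law is annihilated by these rows, so it lies in $L_C$. ■

**Theorem 1** *Let $(\mathcal P,k)$ be a regular recursive model for which some $\theta\in\Theta$ is inconsistent. The following are equivalent.*

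*(a) The estimate of every tree bank is consistent.*

*(b) The estimate of every admissible distribution is consistent.*

*(c) For every $\theta\in\Theta$ there is $\theta'\in\Theta$ such that $p_{\theta'}(t)=p_\theta(t)/\sum_{t'}p_\theta(t')$ for all derivations $t$.*

*(d) Some nonempty set of types is context-free in $\mathcal P^*$.*

*Moreover, the outcomes of any set as in (d) determine the number of calls made by each body.*

*Proof.* We first show that (a) implies (d). Let $K$ be the closure of $\Theta_0$ in $\Theta$. By regularity, the points of $K$ are tame for $\mathcal P$ and satisfy $m\le1$. They are thus consistent, so $K\ne\Theta$.

Let $C$ and $Y$ be given by Lemma 5 for $\mathcal P^*$. As $Y$ has codimension at least two, $\Theta\setminus Y$ is connected and dense. It meets both the interior and the complement of $K$, so it contains a point $\theta$ of the boundary of $K$.

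We have $m(\theta)=1$, since $\Theta_0$ is open. Any sufficiently small ball around $\theta$ consists of vectors tame for $\mathcal P$, and contains a nonempty open set outside $K$. On that set $m\ge1$. The analytic function $m$ cannot be identically one there, because the ball also meets $\Theta_0$. So Lemma 4 applies and gives a nonzero conservation law of $\mathcal P^*$ centered at $\theta$. By Lemma 5 this law lies in $L_C$. Hence $C$ is nonempty, which proves (d).

Now let $C$ be any nonempty context-free set in $\mathcal P^*$. We have $b\neq0$, since the first decision with a type in $C$ must be on the agenda. A body with no calls is itself a derivation, so it changes the agenda by $-b$. Any body $d$, followed by $k(d)$ bodies with no calls, is also a derivation. Therefore

$$\sum_{A\in C}\sum_{r\in R_A} f(r,d)\,(n_r-e_A)=(k(d)-1)\,b. \tag{13}$$

This proves the last assertion of the theorem.

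We claim that $\Theta_0=\Theta_C$. By Lemma 1, $\Theta_0$ is a nonempty open subset of the connected set $\Theta_C$, so it suffices to show that it is closed in $\Theta_C$. Let $\theta\in K\cap\Theta_C$. It is tame for $\mathcal P$ by regularity. Put $c_A=E_\theta f(A,d)>0$ for $A\in C$. Taking expectations in (13) and using (3), we find

$$c=(1-m(\theta))\; b\,(I-M(\theta))^{-1}.$$

The inverse matrix is nonnegative, so $m(\theta)<1$. This proves the claim, and (b) follows from Lemma 1.

To prove (c), fix $\theta\in\Theta$. For $0<\lambda\le1$, let $z_A\in(0,1]$ be the total weight of the parse trees of $G_C$ with root $A$, under the rule weights $\lambda\theta_r$. Define $\theta^\lambda\in\Theta$ by

$$\theta^\lambda_r=\lambda\,\theta_r\,z^{n_r}/z_A \qquad (A\in C,\ r\in R_A),$$

and by $\theta^\lambda_r=\theta_r$ elsewhere. For $\lambda<1$, the parse trees of $G_C$ have exponentially decaying size under $\theta^\lambda$, so $\theta^\lambda\in\Theta_C=\Theta_0$. By monotone convergence, $\theta^\lambda$ tends to $\theta^1$ as $\lambda$ increases to one. Hence $\theta^1$ lies in $K$ and is consistent. Since $a(t)=0$, we have $p_{\theta^1}(t)=p_\theta(t)/z^b$ for every derivation $t$. Summing over $t$ identifies $z^b$ with $\sum_t p_\theta(t)$, which proves (c).

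Clearly (b) implies (a). That (c) implies (a) is the argument of (Nederhof and Satta, 2006a): if the estimate were inconsistent, the vector $\theta'$ would give the tree bank a greater likelihood. ■

Condition (d) leaves the other types free. For example, a PCFG may generate a syntactic skeleton while the words are chosen by decisions of other types, using any information in the current body. The theorem says that every regular model with a nontrivial guarantee has such a skeleton. Appendix A shows how to test (d) in polynomial time for strongly connected models.

When (d) fails, more data need not help. The inconsistent estimate built in Lemma 4 lies in the open set where $m>1$. Draw ever larger samples from the empirical distribution of that tree bank. With probability one, their estimates are eventually all inconsistent, even if fixed pseudo-counts are added.

Some assumption of recursion is needed. Consider a counter that starts at 1, moves by $+2$ or $-3$ according to a single binary type, and stops when it is no longer positive. Every estimate has negative drift and is consistent, while vectors with positive drift are not. Yet the count vectors $(0,1)$, $(1,1)$ and $(2,2)$ all occur. So there is no nonzero conservation law, and the type is not context-free.

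## 6 Arbitrary families of distributions

Rule probabilities are often computed by a log-linear model or a neural network, and then (7) no longer applies. In this section we show that renormalization is still necessary, however the family is parameterized.

Let $D$ be a finite set of bodies, and let $k:D\to\mathbb N$ be not identically zero. Let $\mathcal F$ be any nonempty, relatively closed subset of the strictly positive distributions on $D$. For $j\ge1$, let $\mathcal F_j$ be the class of PCFGs with rules

$$S\to d\,X^{k(d)}\quad(d\in D), \qquad X\to S^j, \qquad X\to\varepsilon. \tag{14}$$

Here each $d$ is a terminal. The rules for $S$ have a distribution $p\in\mathcal F$, and $X\to S^j$ has a free probability $\rho\in(0,1)$. Such a grammar is consistent if and only if $j\rho\,E_pk\le1$. Its renormalization changes $\rho$ and replaces $p$ by

$$p^{(z)}(d)=\frac{p(d)\,z^{k(d)}}{\sum_{d'}p(d')\,z^{k(d')}}, \tag{15}$$

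where $z$ is the termination probability of $X$.

The next proof combines a one-sided form of Gauss's characterization of exponential families (Campbell, 1970) with the standard distance argument for invariant sets of flows (Brezis, 1970).

**Theorem 2** *The following are equivalent.*

*(a) For every $j$ and every tree bank in which all rules occur, every maximum likelihood estimate in $\mathcal F_j$ is consistent.*

*(b) For all $p\in\mathcal F$ and $0<z<1$, we have $p^{(z)}\in\mathcal F$.*

*Proof.* Under (b), the renormalization of an inconsistent member of $\mathcal F_j$ belongs to $\mathcal F_j$ and has greater likelihood. This gives (a).

Assume (a). For a positive distribution $q$ on $D$, call $p$ a projection of $q$ if it minimizes the Kullback-Leibler divergence $\mathrm{KL}(q\,\|\,p)$ over $\mathcal F$. Projections exist. When $q$ ranges over a compact set of positive distributions, they remain in a compact subset of $\mathcal F$. We claim that every projection $p$ of $q$ satisfies

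$$E_pk\le E_qk. \tag{16}$$

Suppose not, and let $\bar q=(p+q)/2$. Then $E_pk>E_{\bar q}k$. Also, $p$ is the only projection of $\bar q$, since it maximizes the expected log-likelihood under $q$ and uniquely maximizes it under $p$. By compactness, all projections of distributions near $\bar q$ are near $p$. So there is a rational positive $q'$ with a projection $p'$ such that $E_{p'}k>E_{q'}k>0$. Choose $j$ and a rational $\rho\in(0,1)$ with

$$j\rho\,E_{q'}k<1<j\rho\,E_{p'}k.$$

Take a multiset of rules for $S$ with relative frequencies $q'$. Rewrite a fraction $\rho$ of the occurrences of $X$ in it by $S^j$, and the others by $\varepsilon$. This is possible for a suitable size of the multiset. The resulting fragments contain, on average, fewer than one unexpanded $S$. As in Lemma 4, they can be assembled into a tree bank. The pair $(p',\rho)$ maximizes its likelihood and is inconsistent. This contradiction proves (16).

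Now fix $p_0\in\mathcal F$. For $s\ge0$, let $q_s=p_0^{(z)}$ with $z=e^{-s}$, and define

$$\Delta(s)=\min_{p\in\mathcal F}\mathrm{KL}(q_s\,\|\,p).$$

This function is continuous and nonnegative, and $\Delta(0)=0$. Fix $s$, write $q=q_s$, and let $p$ be a projection of $q$. Put

$$\bar k=k-E_qk, \qquad g=\frac pq-1-\log\frac pq.$$

Then $g\ge0$ and $E_qg=\Delta(s)$. The derivative of $q_s$ is $-q\bar k$. Holding $p$ fixed, we bound the upper right derivative of $\Delta$ at $s$ by

$$E_q\Big[\bar k\,\log\frac pq\Big]=(E_pk-E_qk)-E_q[\bar k\,g]\le(\max_d k(d))\,\Delta(s),$$

using (16). By Gronwall's inequality, $\Delta$ is identically zero. Thus $q_s\in\mathcal F$ for all $s\geq 0$, which is (b). ■

We apply this to networks with a softmax output layer, using the rank bound observed in (Yang et al., 2018). Let the bodies be the strings $\alpha\beta\gamma$ of three tokens from a vocabulary $\Sigma$, and let $k$ count the occurrences of a call token $\sharp$. A **softmax model of width** $w$ predicts each token from scores that are affine functions of a vector in $\mathbb R^w$. That vector may depend arbitrarily on the preceding tokens.

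An **additive trigram model** chooses $\alpha$ and $\beta$ uniformly. For the third token, it gives the score $u_\alpha+u'_\beta$ to $\sharp$ and the score zero to the other tokens, where $u,u'\in\mathbb R^\Sigma$.

**Corollary 2** *Let $\mathcal F$ be the relative closure of a class of softmax models of width $w<|\Sigma|-4$. If $\mathcal F$ contains the additive trigram models, then for some $j$ there is a tree bank with an inconsistent maximum likelihood estimate in $\mathcal F_j$.*

*Proof.* For each $p\in\mathcal F$, the matrix with entries $\log p(\beta\mid\alpha)$ has rank at most $w+2$. Fix $0<z<1$, and let $p$ be an additive trigram model. Write $e^{u_\alpha+u'_\beta}/(|\Sigma|-1)$ as $\sigma_\alpha\tau_\beta$, where the positive numbers $\sigma_\alpha$ and $\tau_\beta$ can be chosen freely. Up to a term depending only on $\alpha$ and a term depending only on $\beta$,

$$\log p^{(z)}(\beta\mid\alpha)=\phi(\sigma_\alpha\tau_\beta), \qquad \phi(y)=\log\frac{1+zy}{1+y}.$$

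All Taylor coefficients of $\phi$ of positive degree are nonzero. For distinct $\tau_\beta$, the functions $\sigma\mapsto\phi(\sigma\tau_\beta)$ are therefore linearly independent, by the Vandermonde determinant. So the $\sigma_\alpha$ can be chosen to make the matrix $(\phi(\sigma_\alpha\tau_\beta))$ nonsingular. The matrix of $p^{(z)}$ then has rank at least $|\Sigma|-2>w+2$. Hence $p^{(z)}\notin\mathcal F$, and Theorem 2 applies. ■

## 7 Conclusions

We have determined when training on finite derivations protects a recursive model from infinite ones. For a regular history-based model, either no parameter value is inconsistent, or the recursion is controlled by a context-free grammar, or some tree bank has an inconsistent estimate. For arbitrary families placed in the contexts (14), the guarantee is equivalent to closure under renormalization. In both settings, the proof technique of (Nederhof and Satta, 2006a) applies whenever its conclusion is true.

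The results have two limits. Our negative results concern supervised estimation. Also, Theorem 1 needs one kind of call that starts afresh and returns no information to its caller, although information may flow freely within a body. The counter of Section 5 shows that the statement must change for pushdown automata with no such call, and we leave their classification open.

## A Strongly connected models

Let $H$ be a context-free grammar with start symbol $S$ and no useless nonterminals, in which each rule $\pi$ carries a vector $u_\pi\in\mathbb N^R$. We say that $H$ **presents** $(\mathcal P,k)$ if the bodies correspond one-to-one to the parse trees in which all occurrences of $S$ below the root are left unexpanded. Here $k(d)$ must be the number of these occurrences, and $f(d)$ the sum of the vectors of the rules used. The model is **strongly connected** if, in addition, every nonterminal derives a string containing $S$ in one or more steps.

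Grammars whose rule probabilities are products of shared decision probabilities have such presentations. So do pushdown automata in which the initial computation can recur as a call with a single return state, by the usual conversion of automata into grammars. A presentation does not make any set of types context-free, as the LR example shows.

**Lemma 6** *A strongly connected model with $\Theta_0\ne\emptyset$ is regular. For such models, condition (d) of Theorem 1 can be decided in time polynomial in the size of the presentation.*

*Proof.* Let $\theta_i\in\Theta_0$ converge to $\theta\in\Theta$, and give rule $\pi$ the weight $\theta_i^{u_\pi}$. Let $z_i$ be the vector of total weights of the complete parse trees from each nonterminal. It is the least nonnegative solution of the usual polynomial system $z=F_{\theta_i}(z)$, and $z_i(S)=1$.

Each coordinate of $z_i$ is bounded below by the weight of one parse tree. It is bounded above by the reciprocal of the weight of one context. Along a subsequence, $z_i$ therefore converges to a positive solution $z$ of $z=F_\theta(z)$, with $z(S)=1$.

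Let $J_i$ be the Jacobian of $F_{\theta_i}$ at $z_i$. It is irreducible, by strong connectivity. The sum $\sum_n(J_i^n)_{SS}$ is the expected number of occurrences of $S$ in a parse tree, which is $1/(1-m(\theta_i))$. Hence $J_i$ has spectral radius below one. The limit $J$ is irreducible and has spectral radius at most one.

Let $F'_\theta$ be obtained from $F_\theta$ by substituting 1 for the variable of $S$. Then $F'_\theta(z)=z$. The Jacobian $J'$ of $F'_\theta$ at $z$ is $J$ with column $S$ set to zero. By the Perron-Frobenius theorem, its spectral radius is below one.

The least nonnegative solution $z^*$ of the new system satisfies $0\le z-z^*\le J'(z-z^*)$, so $z^*=z$. Thus the bodies have total probability $z(S)=1$ under $\theta$.

Choose a positive vector $y$ with $J'y<y$ in every coordinate. For small $\epsilon>0$ we have $F'_\theta(z+\epsilon y)<z+\epsilon y$. This remains true when $\theta$ is replaced by $(1+\eta)\theta$, for small $\eta>0$. Therefore $\sum_d p_\theta(d)(1+\eta)^{|d|}$ is finite, and $\theta$ is tame for $\mathcal P$. This proves regularity.

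We turn to the decision procedure. If $\delta\cdot f$ is constant on the complete parse trees from $S$, then it is constant on those from every nonterminal. So $\delta$ is a conservation law of $\mathcal P^*$ if and only if there are numbers $h_X$ such that

$$h_X=\delta\cdot u_\pi+h_{X_1}+\dots+h_{X_n}$$

for every rule $\pi$ with left-hand side $X$ and nonterminals $X_1,\dots,X_n$ on the right. Hence $\dim L_C$ can be computed by Gaussian elimination.

The function $C\mapsto|C|-\dim L_C$ is submodular, because $L_{C\cap C'}=L_C\cap L_{C'}$ and $L_{C\cup C'}\supseteq L_C+L_{C'}$. By Lemma 3 it is nonnegative, and it vanishes exactly on the context-free sets. For each type $A$, we minimize it over the sets containing $A$, which takes polynomial time (Grötschel et al., 1981). Condition (d) holds if and only if one of these minima is zero. ■
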